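# Masked-Input Regularization at Unlimited Capacity: A Closed Form and the Need for Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked-input regularization (MIR) adds a next-token loss on randomly masked inputs to discourage memorization. Yet a masked copy of a long sequence still identifies that sequence. We ask what MIR learns when the model can memorize the masked copies too. For models with one coefficient per skip-gram, including dot-product kernels, we find the answer in closed form on every corpus. It depends on neither the kernel, the mask ratios, nor the weight of the masked loss. With two labels and cross-entropy, it is an unweighted vote in which a coincidence seen once counts as much as a rule confirmed by the whole corpus. This limit can fail on a noiseless copying task that clean training solves, and under squared loss its accuracy tends to zero. Weight decay reverses the comparison. For a kernel with memorization capacity $m$, clean training has its sample threshold at $m$, while MIR with strong weight decay has it at $m^{(1-r_{\max})^2}$, where $r_{\max}$ is the largest mask ratio. There are therefore tasks on which tuned weight decay fails, masking alone fails, and the two together succeed.

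## 1 Introduction

When text is scarce and compute is plentiful, models can be made very large, and regularization determines how well they predict. Xu et al. (2026) study MIR in this regime. They find that it improves on tuned weight decay, and they measure the gain by extrapolating to infinite model size.

Their explanation uses a linear model of a context, a generalizable component and an output token. In that model, one mask event hides the entire context, and context features never recur at validation time. Masked examples then cannot be memorized through the context, however large the model is.

MIR as implemented masks tokens one at a time, with ratios of at most one half. This raises two questions. What does MIR converge to when the model can also memorize the masked copies? And why should weight decay complement it?

**Finding 1: At unlimited capacity, MIR has a closed form.** With two labels and cross-entropy, each minimal skip-gram that occurs with only one label casts one vote for that label. Frequencies play no role. We give the formula for any number of labels, and a second formula for squared loss.

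**Finding 2: This limit can fail on a noiseless rule.** Accidental matches between validation and training contexts outvote the rule beyond a sharp threshold. Under squared loss, the matches that agree with the rule cancel, and the prediction is wrong with probability tending to one.

**Finding 3: Masking and weight decay succeed together where each fails alone.** Strong weight decay keeps the model from memorizing the most heavily masked copies, and those copies teach the rule. At the mask range of Xu et al., the required number of sequences falls from $m$ to $m^{1/4}$.

**Contributions.** (i) We solve MIR at unlimited capacity in a model that can represent every function of a masked sequence. (ii) We locate the threshold at which this solution stops generalizing. (iii) We prove that masking complements weight decay, with an explicit sample exponent, against a baseline whose weight decay may be tuned freely.

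## 2 Setup: Skip-Gram Models and Token-Level Masking

### 2.1 Model and Objective

A *pattern* is a set of (position, token) pairs with distinct positions. A sequence $x$ is a pattern that fills the position set $I$. Its masked copy $x[M]$ keeps the positions in $M\subseteq I$. The model is

$$f_w(P)=\sum_{R\subseteq P}w_R,\qquad\text{equivalently}\qquad w_P=\sum_{R\subseteq P}(-1)^{|P\setminus R|}f_w(R).\tag{1}$$

The second identity is Möbius inversion. It shows that every function of a masked sequence has this form. As in the toy model of Xu et al., a masked token switches its features off.

MIR draws $r\sim\mathrm{Unif}(r_{\min},r_{\max})$, where $0\le r_{\min}<r_{\max}\le1$. It then shows each token independently with probability $p=1-r$. The clean and masked losses together give $M$ the weight

$$\pi(M)=\mathbf 1\{M=I\}+\lambda\,\mathbb E\big[p^{|M|}(1-p)^{|I\setminus M|}\big].$$

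Given examples $(x_i,y_i)_{i\le n}$, let $\hat w$ minimize

$$\frac1n\sum_{i,M}\pi(M)\,\ell\big(y_i,f_w(x_i[M])\big)+\frac\rho2\,\Omega(w),\qquad \Omega(w)=\sum_R\frac{\|w_R\|_2^{\,q}}{a_R},\tag{2}$$

where $q>0$ and all $a_R>0$. Write $\hat f=f_{\hat w}$. Clean training is the case $\lambda=0$, and MIR is any fixed $\lambda>0$.

For $q=2$ this is a kernel machine, with $\|f_w\|^2=\Omega(w)$ and $K(P,P')=\sum_{R\subseteq P\cap P'}a_R$. It covers every dot-product kernel $\kappa(|P\cap P'|)$ with positive Taylor coefficients: take $a_R$ to be the $|R|$-th forward difference of $\kappa$ at zero. For scalar outputs, $q=2/D$ is the penalty that weight decay induces when each $w_R$ is a product of $D$ weights.

Multiplying every $a_R$ by a constant is the same as dividing $\rho$ by it. Thus $\rho\to0$ describes both vanishing weight decay and unlimited capacity at fixed weight decay.

### 2.2 Context-Specific Noise over a Finite Vocabulary

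We keep the three-part examples of Xu et al., but build the context from tokens that can recur.

**Definition 2.1.** An example is $x=(C,S)$ with label $Y=\phi(S)\in\{\pm1\}$.

- The generalizable component $S$ consists of $d$ tokens with a fixed, finitely supported law. Both probabilities $\omega_\pm=\mathbb P(Y=\pm1)$ are positive.
- The context $C$ consists of $T$ independent uniform tokens from a vocabulary of size $V$, independent of $S$.
- We let $V\to\infty$ with $T=\lfloor V^\tau\rfloor$ and $n=\lfloor V^b\rfloor$, for fixed $0<\tau<1$ and $b>0$.

The *copy rule* is $d=1$ and $Y=S$.

For scale, the experiments of Xu et al. have $\log T/\log V\approx0.7$. Limits as $V\to\infty$ are in probability over the i.i.d. training set and an independent validation example $(x,Y)$.

## 3 Masking at Unlimited Capacity

### 3.1 A Closed Form on Every Corpus

A pattern $P$ is *seen* if some $x_i$ contains it. For seen $P$, let $\Gamma_P$ be the set of labels of those sequences. For real labels, let $\bar y_P$ be their mean. Put $\Gamma'_P=\bigcap_{R\subsetneq P}\Gamma_R$, with $\Gamma'_\emptyset$ the set of all labels.

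**Theorem 3.1 (The limit of MIR).** *Fix any training set, mask range, $\lambda>0$, $q>0$ and weights $a_R>0$. Unseen patterns have $\hat w_P=0$. For seen $P$, the following hold as $\rho\to0$.*

*(a) Under softmax cross-entropy on any finite label set,*

$$\frac{\hat w_P}{\log(1/\rho)}\to u_P:=\mathbf 1_{\Gamma_P}-\frac{|\Gamma_P|}{|\Gamma'_P|}\mathbf 1_{\Gamma'_P}.$$

*(b) Under squared loss,*

$$\hat w_P\to v_P:=\sum_{R\subseteq P}(-1)^{|P\setminus R|}\,\bar y_R .$$

The penalty disappears from (a) because one max-margin solution minimizes the norm of every coefficient simultaneously. The proof needs only that each masked copy has positive weight. It therefore also covers the full autoregressive loss, with prefixes of different lengths.

With two labels, call a seen pattern *pure* if it occurs with one label and *mixed* otherwise. A pure pattern is *prime* if all its proper subpatterns are mixed. The limit in (a), written as a difference of the two logits, is

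$$F_{\rm ce}(x)=\#\{\text{positive primes in }x\}-\#\{\text{negative primes in }x\}.\tag{3}$$

This is also the limit for scalar logistic loss, since the two formulations differ by a constant factor in the penalty. For squared loss, write $F_{\rm sq}=f_v$.

### 3.2 Coincidences Outvote the Rule

Let $k=\lfloor b\rfloor+1$. This is the smallest size at which a given context pattern is unlikely to be seen. The expected number of matches of size $k$ between the validation context and the training contexts is

$$\zeta=n\binom TkV^{-k}\asymp V^{\,b-k(1-\tau)}.$$

**Theorem 3.2 (Threshold for failure).** *In Definition 2.1, suppose $b$ is not an integer. The claims about $F_{\rm ce}$ hold for every rule, and those about $F_{\rm sq}$ for the copy rule.*

*(a) If $b<k(1-\tau)$, then $YF_{\rm ce}(x)\ge1$ and $F_{\rm sq}(x)=Y$ with probability tending to one.*

*(b) If $b>k(1-\tau)$, then*

$$\frac{F_{\rm ce}(x)}\zeta\to\omega_+-\omega_-,\qquad \frac{YF_{\rm sq}(x)}\zeta\to-2\,\omega_+\omega_- .$$

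Part (a) includes the range $nT\ll V$, where validation contexts are unseen, as Xu et al. assume. Part (b) includes every noninteger $b\ge(1-\tau)/\tau$, so a larger polynomial supply of data does not help. In that regime, cross-entropy predicts the majority label whenever $\omega_+\ne\omega_-$. Squared loss has accuracy tending to **zero**, even with balanced labels.

The squared-loss failure comes from a cancellation. Copies that hide $S$ force rare context patterns to store their labels. Copies that show $S$ force an interaction term to cancel each stored label, so that it is not counted twice. This interaction is learned only for the value of $S$ with which the pattern occurred. At validation, the agreeing patterns cancel and the disagreeing ones remain.

Cross-entropy also fails for heavy-tailed tokens, with or without label imbalance.

**Proposition 3.3 (Zipf contexts).** *Take the copy rule with i.i.d. context tokens, where token $j\ge1$ has probability proportional to $j^{-1-\alpha}$ for some $\alpha>0$. Suppose $n\to\infty$ and $T/n^{\alpha/(1+\alpha)}\to\infty$. Then, with probability tending to one, changing $S$ does not change the sign of $F_{\rm ce}(x)$.*

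## 4 Masking with Weight Decay

### 4.1 The Sample Threshold

This section uses logistic loss, $q=2$ and the exponential kernel

$$K\big((C,S),(C',S')\big)=2^{|S\cap S'|}\,m^{|C\cap C'|/T},\qquad m=V^\mu,\quad\mu>0 .$$

Equivalently, $a_R=\gamma^j$ when $R$ has $j$ context tokens, where $1+\gamma=m^{1/T}$. A context has similarity $m$ with itself and about $1$ with other contexts. So $m$ measures memorization capacity, like the Gram matrix $mI$ of Xu et al.

**Theorem 4.1 (Sample threshold).** *Let $p_0=1-r_{\max}$ for MIR and $p_0=1$ for clean training. For every rule in Definition 2.1:*

*(a) If $b>\mu p_0^2$ and $\rho=1/\log V$, the validation loss tends to $0$.*

*(b) If $b<\mu p_0^2$, the validation loss tends to $\log2$, uniformly over $\rho\ge V^{-\log V}$.*

In this range of weight decay, MIR is worth a factor $m^{1-p_0^2+o(1)}$ in data. The square appears because two independent masked copies of a sequence share a fraction $p^2$ of its tokens. Some lower limit on $\rho$ is necessary in (b), by Theorem 3.2(a).

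### 4.2 Each Regularizer Alone

Let $\Lambda(s)=\mathbb E[\phi(S)\,2^{|S\cap s|}]$.

**Theorem 4.2.**

*(a) Under clean training with $b<\mu$, there are positive numbers $\beta(\rho)$, depending on the training set, such that*

$$\sup_{\rho>0}\big|\hat f(x)/\beta(\rho)-\Lambda(S)\big|\to0 .$$

*(b) Under clean training with $b>\mu$, the limiting classifier as $\rho\to0$ has error tending to zero.*

*(c) Take MIR with $r_{\max}=1$, the copy rule, $\omega_+>1/2$ and $1-\tau<b<1$. There is a constant $B$ such that $\mathbb P(\hat f(x)>0)\to1$ along every sequence $0<\rho\le V^{-B}$.*

By (a), tuning weight decay only rescales a fixed score, and that score can be wrong. For the copy rule with $\omega_+=3/4$, we have $\Lambda(+1)=5/4$ and $\Lambda(-1)=1/4$, both positive. Even the ranking can be wrong. Let $S$ take the values $00,01,22$ with probabilities $0.8,0.1,0.1$ and labels $+,-,+$. Then $\Lambda(01)=1.3>1.1=\Lambda(22)$.

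Part (b) shows that the failure in Theorem 3.2 is caused by masking. Part (c) shows that polynomially small weight decay already produces this failure when the mask range reaches $1$, as it does in diffusion language models.

Theorems 3.2(b), 4.1(a) and 4.2(a) combine as follows.

**Corollary 4.3 (Complementarity).** *Take the copy rule with $\omega_+=3/4$ and a noninteger $b$ satisfying $\max\{k(1-\tau),\,\mu(1-r_{\max})^2\}<b<\mu$. The limiting validation errors are:*

| | $\rho\to0$ | best $\rho$ |
|---|---|---|
| Clean training | $1/4$ | $1/4$ |
| MIR | $1/4$ | $0$ |

A constant predictor also has error $1/4$. With $\tau=0.7$, $\mu=2$ and $r_{\max}=1/2$, the corollary covers every noninteger $b\in(1/2,2)$.

## 5 Related Work

**Masking under repeated data.** The closest result is the analysis of Xu et al. (2026, Appendix C). It treats a linear model with unseen validation contexts, and compares MIR with clean training at the same fixed penalties. Our model allows all token interactions and recurring contexts, and our baseline is tuned. Complementary gains from denoising and weight decay are also reported empirically in arXiv:2612.16107. Medina Moreira et al. (2026) prove that masked linear autoencoders can recover features that PCA misses.

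**Input noise in linear models.** Masking acts as a data-dependent penalty in linear models (Wager et al., 2013; Lin et al., 2024), and it can improve the exponent in generalization bounds (Wager et al., 2014). For linear classifiers trained on corrupted features, van der Maaten et al. (2014) found that cross-validated weight decay was typically near zero. Corollary 4.3 shows how different the nonlinear case can be. Raghunathan et al. (2020) show that augmentation can harm minimum-norm linear interpolation. Accuracy below chance is known as anti-learning (Kowalczyk and Chapelle, 2005).

**Implicit bias.** Rosset et al. (2003) prove that, on separable data, ridge-regularized logistic regression converges in direction as $\rho\to0$ to the minimum-norm function with all margins at least one. Thrampoulidis (2024) derives the corresponding program for next-token prediction, and Step 3 of Appendix A.1 adapts that argument. Our contribution is the explicit, penalty-independent solution of the program under masking. Theorem 4.2(a) uses the known principle that nearly orthogonal examples receive comparable dual weights (e.g., Frei et al., 2023).

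**Pattern-based classifiers.** Prime patterns and votes over them come from the logical analysis of data (Crama et al., 1988; Boros et al., 2000). There the vote is designed by hand, whereas here it arises as the limit of MIR. Expansion (1) is the classical interaction expansion around a reference state (Besag, 1974).

## 6 Discussion

Masking imposes enough constraints to determine the unlimited-capacity predictor, and that predictor gives coincidences the same weight as rules. In our model, masking becomes reliable when weight decay leaves the heavily masked copies unmemorized.

These results have several limitations. They concern exact minimizers with fixed features, and the generalization results use synthetic noiseless tasks. Features that fire on the mask symbol are excluded, although a transformer with a learned mask embedding has them. For $r_{\max}<1$, the limit $\rho\to0$ depends on exponentially rare masks and may be far from practical training. We prove failure at polynomially small $\rho$ only in the setting of Theorem 4.2(c). We do not derive the empirical factor of $1.3$ reported by Xu et al.

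## A Proofs for Unlimited Capacity

### A.1 Proof of Theorem 3.1

Unseen coefficients occur only in the penalty, so they vanish. Every subpattern of a seen pattern is seen. Each seen $P$ has positive total weight $c_P$ in the data term of (2).

**Squared loss.** Up to an additive constant, the data term is $\sum_Pc_P(f_w(P)-\bar y_P)^2$. It vanishes at $v$. Comparing $\hat w$ with $v$ gives $\hat f(P)\to\bar y_P$ for every seen $P$, and (1) gives (b).

**Cross-entropy.** Let $\hat p_P$ be the weighted empirical label distribution at $P$. Its support is $\Gamma_P$. Up to an additive constant, the data term is

$$\mathcal E(w)=\sum_{P\text{ seen}}c_P\,\mathrm{KL}\big(\hat p_P\,\|\,\mathrm{softmax}\,f_w(P)\big).\tag{4}$$

Call $z$ *separating* if, for every seen $P$, the vector $f_z(P)$ is constant on $\Gamma_P$ and smaller by at least $1$ at all other labels.

*Step 1: $u$ is separating.* Put $\theta_R=1-|\Gamma_R|/|\Gamma'_R|\ge0$. The vector $u_R$ equals $\theta_R$ on $\Gamma_R$, equals $\theta_R-1$ on $\Gamma'_R\setminus\Gamma_R$, and is zero elsewhere. For $R\subseteq P$ we have $\Gamma_P\subseteq\Gamma_R$, so every label in $\Gamma_P$ attains the largest entry of $u_R$.

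If $j\notin\Gamma_P$, choose a minimal $R\subseteq P$ with $j\notin\Gamma_R$. Then $j\in\Gamma'_R\setminus\Gamma_R$, and this $R$ supplies a gap of $1$.

*Step 2: every separating $z$ has $\|z_P\|\ge\|u_P\|$, with equality only if $z_P=u_P$.* For each $R\subsetneq P$, the vector $f_z(R)$ is constant on $\Gamma'_P$. By (1), so is $z_P-f_z(P)$. Hence $z_P$ equals some $\theta$ on $\Gamma_P$ and is at most $\theta-1$ on $\Gamma'_P\setminus\Gamma_P$. Therefore

$$\|z_P\|^2\ge|\Gamma_P|\,\theta^2+|\Gamma'_P\setminus\Gamma_P|\,\min(\theta-1,0)^2 .$$

The right side is uniquely minimized at $\theta=\theta_P$, where it equals $\|u_P\|^2$. Equality throughout forces $z_P=u_P$.

*Step 3: the limit.* Let $t=\log(1/\rho)$. By (1), choose $w^0$ so that, for every seen $P$, $f_{w^0}(P)$ equals $\log\hat p_P$ on $\Gamma_P$ and $0$ elsewhere. Step 1 gives $\mathcal E(w^0+tu)=O(\rho)$. Comparing $\hat w$ with $w^0+tu$ yields

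$$\Omega(\hat w/t)\le\Omega(u)+o(1),\qquad\mathcal E(\hat w)=O(\rho t^q).$$

The predicted distribution at $P$ thus tends to $\hat p_P$, so logit differences within $\Gamma_P$ stay bounded. The predicted mass outside $\Gamma_P$ is at most the KL divergence, so all other logits are lower by at least $t-O(\log t)$.

The family $\hat w/t$ is bounded, and each of its limit points $z$ is separating with $\Omega(z)\le\Omega(u)$. By Step 2, $z=u$. ∎

### A.2 Proof of Theorem 3.2

Let $A_i=C_i\cap C$. Given $C$, these sets are independent, and each contains every token of $C$ independently with probability $1/V$. They are independent of $S$ and of all $S_i$.

**Short patterns.** Since $b>k-1$, the quantity $nV^{-(k-1)}$ grows as a positive power of $V$. Chernoff's inequality and a union bound show that, with probability tending to one,

$$\#\{i:R\subseteq A_i,\ S_i=s\}=(1+o(1))\,n\,\mathbb P(S=s)\,V^{-|R|}\tag{5}$$

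uniformly over $R\subseteq C$ with $|R|<k$ and over $s$ in the support. We work on this event.

**Long patterns.** Call $i$ *exceptional* if $|A_i|>k$, or if $|A_i|=k$ and $A_i\subseteq A_j$ for some $j\ne i$. Call $R$ *regular* if $|R|=k$ and $R=A_i$ for a nonexceptional $i$. Call every other seen $R\subseteq C$ with $|R|\ge k$ *irregular*.

Each irregular pattern lies in some exceptional $A_i$. Hence

$$\sum_{R\text{ irregular}}2^{|R|}\le W:=\sum_{i\text{ exceptional}}3^{|A_i|}.$$

Since $T/V\to0$ and $n/V^k\to0$,

$$\mathbb EW\le n\sum_{j>k}\binom Tj\Big(\frac3V\Big)^j+3^k\zeta\,\frac n{V^k}=o(\zeta).$$

Let $Z_\pm$ count the regular patterns with label $\pm1$. Each differs by at most $W$ from a binomial variable with mean $(1+o(1))\omega_\pm\zeta$. Thus:

- if $\zeta\to0$, then $Z_+=Z_-=W=0$ with probability tending to one;
- if $\zeta\to\infty$, then $Z_\pm/\zeta\to\omega_\pm$ and $W/\zeta\to0$.

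**Cross-entropy.** Write a subpattern of $x$ as $R\cup U$, with $R\subseteq C$ and $U\subseteq S$.

If $|R|<k$, then (5) gives $\Gamma_{R\cup U}=\Gamma_U$, so the pattern can be prime only when $R=\emptyset$. The pattern $S$ is pure with label $Y$. It contains $\nu$ primes for some $1\le\nu\le2^d$, all with label $Y$.

A regular $R$ is pure, and its proper subpatterns are mixed by (5). So $R$ is prime and no proper extension of it is. Irregular $R$ account for at most $2^dW$ primes. By (3),

$$F_{\rm ce}(x)=\nu Y+Z_+-Z_-+O(W).$$

**Squared loss.** Under the copy rule, $R\cup S$ is seen exactly when $R$ is seen with label $Y$. In that case

$$v_{R\cup S}=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}(Y-\bar y_{R'})=Y\,\mathbf 1\{R=\emptyset\}-v_R .$$

Summing over the subpatterns of $x$ gives

$$F_{\rm sq}(x)=Y+\sum_{R\subseteq C:\ \Gamma_R=\{-Y\}}v_R .$$

By (5), no term has $|R|<k$. For a regular $R$ in this sum, every proper subpattern has mean label $\omega_+-\omega_-+o(1)$, and their Möbius signs sum to $-1$. Therefore, uniformly,

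$$v_R=-Y-(\omega_+-\omega_-)+o(1)=-2Y\omega_Y+o(1).$$

For irregular $R$, use $|v_R|\le2^{|R|}$. We obtain

$$YF_{\rm sq}(x)=1-(2\omega_Y+o(1))\,Z_{-Y}+O(W).$$

Both parts of the theorem now follow from the limits of $Z_\pm$ and $W$. ∎

### A.3 Proof of Proposition 3.3

Condition on training labels whose counts satisfy $n_\pm\ge\omega_\pm n/2$, an event of probability tending to one. Both values of $S$ are then primes. So $F_{\rm ce}(C,S)=S+\Psi(C)$, where $\Psi$ is the vote of the context primes. It suffices to show $\mathbb P(|\Psi|\le1)\to0$.

The *column* at a position consists of its $n$ training tokens and its validation token. The columns are i.i.d. Tokens with probability in $[1/n,2/n]$ have total mass of order $n^{-\alpha/(1+\alpha)}$. Each such token is pure with a prescribed label with probability bounded below by a constant.

By independent thinning, we can therefore mark each column $+$ with probability $\xi$ and $-$ with probability $\xi$, where $\xi\asymp n^{-\alpha/(1+\alpha)}$. A mark certifies that the validation token is pure with that label.

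A marked token is a prime and belongs to no other prime. Condition on the set of marked positions and on all unmarked columns. Then $\Psi$ is a constant plus a sum of $D$ independent fair signs, where $D$ is the number of marks. Hence $\mathbb P(|\Psi|\le1)=O(\mathbb E(1+D)^{-1/2})$. This tends to zero because $D\sim\mathrm{Bin}(T,2\xi)$ and $T\xi\to\infty$. ∎

## B Proofs for Masking with Weight Decay

### B.1 Preliminaries

We have $\gamma\sim\mu\log V/T$ and $T\gamma^2\to0$. Consequently $(1+z\gamma)^T=(1+o(1))m^z$ uniformly for bounded $z\ge0$.

Split a function orthogonally as $f=h+g$, where $h$ collects the patterns with no context token. The kernel of the $g$ part is

$$K_g=2^{|S\cap S'|}\big((1+\gamma)^{|C\cap C'|}-1\big)\ge0 .$$

For any pattern $P$ and a fresh example $x$,

$$\mathbb E_xK_g(P,x)\le2^d\big((1+\gamma/V)^T-1\big)=O(\log V/V).\tag{6}$$

Let $\sigma(z)=1/(1+e^{-z})$. Stationarity in (2) gives

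$$\hat w_R=a_R\!\!\sum_{(i,M):\,R\subseteq x_i[M]}\!\!y_i\beta_{i,M},\qquad \beta_{i,M}=\frac{\pi(M)}{\rho n}\,\sigma\big(-y_i\hat f(x_i[M])\big).\tag{7}$$

Equivalently, $\hat f=\sum_{i,M}y_i\beta_{i,M}K(x_i[M],\cdot)$.

Fix a constant $L$ with $n^2(T/V)^{L+1}\to0$. With probability tending to one, any two training contexts agree in at most $L$ positions, and the empirical law of $S$ is within $o(1)$ of its true law. We work on this event throughout.

**Lemma B.1.** *Let $\mathbb E_p$ average over masks that show each token with probability $p$. Uniformly in $p\in[0,1]$ and $g$,*

$$\frac1n\sum_i\mathbb E_p\,g(x_i[M])^2\le O\big(m^{p^2}/n+\gamma\big)\,\|g\|^2 .$$

*Proof.* The best constant is the norm of the integral operator with kernel $K_g$ on the probability space of pairs $(i,M)$, with $i$ uniform. Entries between different examples are $O(\gamma)$, so that part of the operator has norm $O(\gamma)$.

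The remainder is block diagonal in $i$. Two independent masks share $J\sim\mathrm{Bin}(T,p^2)$ context positions. Each block therefore has Hilbert–Schmidt norm at most

$$\frac{2^d}n\big(\mathbb E(1+\gamma)^{2J}\big)^{1/2}=\frac{2^d}n\big(1+p^2(2\gamma+\gamma^2)\big)^{T/2}=O(m^{p^2}/n).\qquad∎$$

### B.2 Proof of Theorem 4.1

**Part (a).** Write $\hat f=h+g$. Comparison with $w=0$ gives $\|\hat f\|^2=O(1/\rho)$. Fix $s$ in the support of $S$. All terms of (7) for $R=s$ have the same sign, so

$$\frac1n\sum_{(i,M):\,s\subseteq x_i[M]}\pi(M)\,\sigma\big(-y_i\hat f(x_i[M])\big)=\rho|\hat w_s|=O(\sqrt\rho).\tag{8}$$

For MIR, choose $p_1\in(p_0,1)$ with $\mu p_1^2<b$. For clean training, take $p=p_1=1$. Consider the triples $(i,p,M)$ with $p\le p_1$ and $s\subseteq x_i[M]$. Their total weight in the objective is bounded below by a positive constant.

By Lemma B.1 and Markov's inequality, those with $|g(x_i[M])|>1$ have weight $O((m^{p_1^2}/n+\gamma)/\rho)=o(1)$. On the others, the margin is at most $\phi(s)h(s)+1$. Thus (8) gives

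$$\sigma(-\phi(s)h(s)-1)=O(\sqrt\rho),$$

and so $\phi(s)h(s)\to\infty$.

Finally, $\sum\beta_{i,M}\le(1+\lambda)/\rho$, so (6) gives $\mathbb E_x|g(x)|\to0$. The logistic loss is $1$-Lipschitz, and the claim follows.

**Part (b).** Choose $p<p_0$ with $b<\mu p^2$. Define

$$\psi_i(P)=(1+p\gamma)^{|P\cap C_i|},\qquad D=(1+p\gamma)^{pT},\qquad\Theta=(\log V)^3,\qquad f^\circ=\frac\Theta D\sum_iy_i\psi_i .$$

Here $D\sim m^{p^2}$, so $n/D$ decays as a power of $V$. The function $\psi_i$ has coefficient $(p\gamma)^{|R|}$ on each $R\subseteq C_i$. Hence $\langle\psi_i,\psi_j\rangle=(1+p^2\gamma)^{|C_i\cap C_j|}$, and

$$\|f^\circ\|^2\le2\Theta^2(nD+n^2)/D^2\to0 .$$

On a masked copy of $x_i$, the terms $j\ne i$ contribute at most $2n\Theta/D\le1$ in absolute value. The margin of $f^\circ$ is therefore always at least $-1$. It is at least $\Theta-1$ whenever $pT$ or more context tokens are shown. By Hoeffding's inequality, the data term at $f^\circ$ is

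$$O\big(e^{-\Theta}+e^{-2(p_0-p)^2T}\big)=o(V^{-\log V}).$$

Comparison with $f^\circ$ now gives $\|\hat f\|\to0$ uniformly over $\rho\ge V^{-\log V}$. By (6) and the Schur test, the operator of $K$ under the validation law has norm $O(1)$. Thus $\mathbb E_x\hat f(x)^2\to0$, and the loss tends to $\log2$. ∎

### B.3 Proof of Theorem 4.2

**Part (a).** Write $\beta_i=\beta_{i,I}>0$. The Gram matrix has diagonal $2^dm$ and off-diagonal entries at most $2^{d+1}$. By (7), the example with the largest $\beta_i$ has margin no larger than the example with the smallest. Therefore

$$(m-2n)\beta_{\max}\le m\beta_{\min}+2n\beta_{\max}.$$

So $\beta_{\min}/\beta_{\max}\ge1-4n/m$ for every $\rho$. Uniformly in $\rho$,

$$\frac{\hat f(x)}{n\beta_{\max}}=\frac1n\sum_iy_i2^{|S_i\cap S|}+O\Big(\frac nm+\frac1n\sum_iK_g(x_i,x)\Big).$$

The right side minus $\Lambda(S)$ tends to zero by (6) and the law of large numbers.

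**Part (b).** By the theorem of Rosset et al. stated in Section 5, the limiting classifier is the minimum-norm function $\bar f=h+g$ with all training margins at least $1$. The coefficients $w_s=\phi(s)$, with $s$ ranging over the support, are feasible. So $\|\bar f\|=O(1)$.

The optimality conditions give $\bar f=\sum_i\beta_iy_iK(x_i,\cdot)$, with $\beta_i\ge0$ and $\sum_i\beta_i=\|\bar f\|^2$. By (6), $\mathbb E_x|g(x)|\to0$.

Lemma B.1 with $p=1$ gives $n^{-1}\sum_ig(x_i)^2\to0$. Each $s$ therefore has an example with $S_i=s$ and $g(x_i)=o(1)$. Its margin constraint gives $\phi(s)h(s)\ge1-o(1)$, which proves (b).

**Part (c).** Since $b<1$, we may enlarge $L$ so that $TV(n/V)^{L+1}\to0$. By union bounds and Hoeffding's inequality, the following also hold with probability tending to one:

- each (position, token) pair occurs in at most $L$ training contexts;
- in every training context, only $o(T)$ of these pairs occur in another training context.

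Mixed patterns then contain no $S$ token, have size at most $L$, and have empirical log-odds $O(1)$. Every token of a mixed pattern is mixed. Each token lies in at most $L2^L$ mixed subpatterns of a given $x_i$.

Put $t=\log(1/\rho)\ge B\log V$. Fix $\epsilon>0$ with $(1-2\epsilon)\omega_+>\omega_-$.

*Step 1: small patterns are fitted.* Define $w^\circ$ on mixed patterns by applying (1) to their log-odds. These coefficients are $O(1)$. Give each pure pattern of size at most $L+1$ the coefficient $2t$ times its label, and set all other coefficients to zero.

Every mixed pattern is fitted exactly. A pure $P$ contains at least $\max\{1,\binom{|P|}{L+1}\}$ pure patterns of size at most $L+1$, all with its label. It contains at most $\sum_{j\le L}\binom{|P|}j$ mixed patterns, which is at most a constant times as many. So its margin is at least $t$.

In the notation of (4), $\mathcal E(w^\circ)=O(\rho)$ and $\Omega(w^\circ)\le V^{O(1)}t^2$. Hence $\mathcal E(\hat w)\le V^{O(1)}\rho t^2$.

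Because $r_{\max}=1$, the event $1/T\le p\le2/T$ has probability of order $1/T$. Every seen $P$ of size at most $L$ therefore has $c_P\ge V^{-O(1)}$. The exponents here do not depend on $B$. For $B$ large, the KL divergence at each such $P$ is thus at most $e^{-(1-\epsilon)t}$.

It follows that $\hat f(P)=O(1)$ for mixed $P$, and that each pure context token has margin at least $(1-\epsilon)t-1$. By (1),

$$\hat w_P=O(1)\ \text{ for mixed }P,\qquad|\hat w_P|\ge(1-2\epsilon)t\ \text{ for pure context tokens }P .$$

By (7), every pure coefficient has the sign of its label.

*Step 2: no pure coefficient exceeds $t$.* Let $R\subseteq x_i[M]$ be pure. Suppose $x_i[M]$ shows $N_1$ pure and $N_2$ mixed context tokens. Step 1 gives, for a constant $c_1$,

$$y_i\hat f(x_i[M])\ge|\hat w_R|+(N_1-1)-c_1(1+N_2).$$

The context $C_i$ has $(1-o(1))T$ pure tokens and $o(T)$ mixed ones. Hence, for every $p\in[0,1]$,

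$$\mathbb E_p\,e^{-N_1+c_1N_2}\le\exp\big(-pT(1-e^{-1}-o(1))\big)\le1 .$$

Insert these bounds in (7), using $a_R\le1$ and $\sigma(-z)\le e^{-z}$. This gives $|\hat w_R|\le O(1)\,e^{\,t-|\hat w_R|}$. Therefore $|\hat w_R|\le t$ for large $V$.

*Step 3: the validation score.* Fix the training set and a value $s$ of $S$. By (7),

$$\mathbb E_C\sum_{R\subseteq C}|\hat w_{R\cup s}|\le(1+\gamma/V)^T\,|\hat w_s|\le2t .$$

Here $k=1$ and $\zeta=nT/V\to\infty$. The patterns containing $S$ thus contribute $o(t\zeta)$ in probability.

For the remaining patterns, use the classification of Appendix A.2. Regular patterns are pure context tokens. The empty pattern and the irregular patterns contribute $O(t(1+W))$. Steps 1 and 2 give

$$\frac{\hat f(x)}{t\zeta}\ge\frac{(1-2\epsilon)Z_+-Z_-}\zeta-o(1)\;\longrightarrow\;(1-2\epsilon)\omega_+-\omega_->0 .\qquad∎$$
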